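\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator{\UC}{UC}
\DeclareMathOperator{\HUC}{HUC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gX}{\mathcal{X}}
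\newcommand{\gY}{\mathcal{Y}}

\title{Joint Hierarchical Utility Calibration:\\
Tree-Independent Boosting and Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Utility Calibration (HUC) audits a multiclass predictor by splitting the error of its utility forecast over the internal nodes of a label tree. The existing correction theorem brings the worst node error to $\eps$ within $\lceil 2L/\eps^2\rceil$ updates, where $L$ is the initial log loss, and its finite-sample version uses $\widetilde O(\eps^{-4})$ observations. Small node errors can, however, add up to a large utility error. We show that $2(1+4\eps)L/\eps^2$ rounds of a new joint update bring the \emph{sum} of all node errors to $\eps$, on trees of any size, depth, and degree. We then show that $\widetilde O(\eps^{-2})$ observations suffice to find one deterministic predictor whose $s$ largest node errors sum to at most $\eps\sqrt s$, simultaneously for all $s\le\eps^{-2}$, and whose population log loss does not exceed that of the base predictor. The utilities may be discontinuous, and all predicted-utility intervals are audited. A lower bound shows that the dependence on $\eps$ and $s$ is optimal up to logarithmic factors. The finite-sample procedure relies on exhaustive search, although its output has a short description.
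\end{abstract}

\section{Introduction}
\label{sec:introduction}

A probabilistic classifier can guide a decision only if the expected payoffs computed from its output are trustworthy. Calibration conditional on the whole prediction vector would ensure this, but even checking that property takes a sample exponential in the number of classes \citep{Gopalan2024}. Utility Calibration (UC) asks for less. For each utility in a given class, predicted and realized utility must agree on average over every interval of predicted utility \citep{Hegazy2025,Rossellini2025}.

When the labels are the leaves of a taxonomy, one also wants to know where an error arises. \citet{Futami2026} wrote the utility residual as a sum over internal nodes and defined Hierarchical Utility Calibration (HUC) as the largest node error. Their main correction theorem states that HUC-Boost, which repairs one node at a time, lowers the log loss at every update and reaches $\HUC\le\eps$ within $\lceil2L/\eps^2\rceil$ updates from a predictor with log loss $L$. Their finite-sample version uses $\widetilde O(\eps^{-4})$ observations.

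These guarantees leave two gaps. First, a user of the predictor incurs the sum of the node errors. If a utility involves $M$ nodes, controlling that sum through HUC requires tolerance $\eps/M$, which multiplies the update bound by $M^2$ and the sample bound by $M^4$. Second, the sample bound for correction is the square of the $O(\eps^{-2})$ bound for auditing.

We close both gaps. For the first, we correct all nodes in a single round and add a small term that makes the second-order costs telescope along every root-to-leaf path. For the second, we fit short sequences of corrections by penalized likelihood on logarithmically many batches, and prove that each batch halves the improvement still available. Table~\ref{tab:comparison} compares the bounds. The paper makes three contributions.
\begin{enumerate}
\item \textbf{Joint correction at the one-node rate.} Joint HUC-Boost lowers the log loss monotonically and bounds the sum of all node errors by $\eps$ within $2(1+4\eps)L/\eps^2$ rounds (Theorem~\ref{thm:population}). The hypotheses and the leading constant are those of the worst-node theorem.
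\item \textbf{Correction at the auditing rate.} From $\widetilde O(\eps^{-2})$ observations we obtain a deterministic predictor with $\HUC\le\eps$ whose $s$ largest node errors sum to at most $\eps\sqrt s$ for every $s\le\eps^{-2}$. The population log loss does not increase, and the correction has length $O(L/\eps^2)$ (Theorem~\ref{thm:sample}).
\item \textbf{A lower bound.} Up to logarithmic factors, no learner has a better dependence on $\eps$, on $s$, or on the logarithm of the number of subgroups (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[t]
\caption{Cost of bringing the stated error to $\eps$, at a fixed confidence level. Here $D$ bounds the pointwise initial log loss, $\gC$ is the subgroup class, and $N$ counts subgroup--utility--node triples. The notation $\widetilde O$ hides powers of $\log(Ds/\eps)$. The earlier bounds in the first and third rows come from running HUC-Boost with tolerances $\eps/M$ and $\eps/s$.}
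\label{tab:comparison}
\centering
\small
\begin{tabular}{@{}llccc@{}}
\toprule
Resource & Error & \citet{Futami2026} & This paper & Lower bound\\
\midrule
Rounds & sum over all nodes & $\lceil2M^2L/\eps^2\rceil$ & $2(1+4\eps)L/\eps^2$ & \\
Samples & worst node & $\widetilde O(D\log(2N)/\eps^4)$ & $\widetilde O(D\log(2N)/\eps^2)$ & $\Omega(\log|\gC|/\eps^2)$\\
Samples & sum of $s$ worst nodes & $\widetilde O(Ds^4\log(2N)/\eps^4)$ & $\widetilde O(Ds\log(2N)/\eps^2)$ & $\Omega(s\log|\gC|/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and a Limitation of Worst-Node Calibration}
\label{sec:preliminaries}

\subsection{Label Trees, HUC, and HUC-Boost}
\label{sec:setting}

We work in the setting of \citet{Futami2026}. The pair $(X,Y)$ takes values in $\gX\times\gY$, where $\gY=\{1,\ldots,K\}$ is the leaf set of a finite rooted tree with internal nodes $V^\circ$. The children of $v\in V^\circ$ are $v_1,\ldots,v_{d_v}$, and $\gY_v$ is the set of leaves below a node $v$. A \emph{predictor} is a measurable map $f:\gX\to\Delta^{K-1}$ with strictly positive coordinates. Its log loss is $\gL(f):=\E[-\log f(X)_Y]$. We are given a class $\gC$ of measurable subgroup weights $c:\gX\to[-1,1]$ and a class $\gU$ of measurable utilities $u:\Delta^{K-1}\times\gY\to[-1,1]$. The family of all subintervals of $[-1,1]$, including the empty one, is $\gI$.

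For a positive vector $p\in\Delta^{K-1}$, the reach probabilities, branch probabilities, and subtree mean utilities are
\[
\pi_v(p):=\sum_{y\in\gY_v}p_y,\qquad
q_{v,j}(p):=\frac{\pi_{v_j}(p)}{\pi_v(p)},\qquad
\mu_{u,v}(p):=\frac1{\pi_v(p)}\sum_{y\in\gY_v}p_yu(p,y).
\]
The mean at the root is the predicted utility $\mu_u(p)$, and the mean at a leaf $y$ is $u(p,y)$. Each $p_y$ is the product of the branch probabilities on the path to $y$. Conversely, any positive branch probabilities define a positive leaf distribution by these products. The contrasts $\Delta_{u,v,j}(p):=\mu_{u,v_j}(p)-\mu_{u,v}(p)$ satisfy
\begin{equation}
\sum_{j=1}^{d_v}q_{v,j}(p)\Delta_{u,v,j}(p)=0,\qquad |\Delta_{u,v,j}(p)|\le2.
\label{eq:centered}
\end{equation}
The \emph{contribution} of node $v$ is $r_{u,v}(p,y):=\Delta_{u,v,j}(p)$ if $y\in\gY_{v_j}$, and $r_{u,v}(p,y):=0$ if $y\notin\gY_v$. Telescoping along the path to $y$ gives the decomposition
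\begin{equation}
u(p,y)-\mu_u(p)=\sum_{v\in V^\circ}r_{u,v}(p,y)
\label{eq:decomposition}
\end{equation}
of \citet[Theorem~3.1]{Futami2026}. Let $\gV(u)$ be the set of nodes at which $r_{u,v}$ is not identically zero. Put $M:=\max_{u\in\gU}|\gV(u)|$ and, for finite classes, $N:=|\gC|\sum_{u\in\gU}|\gV(u)|$.

\begin{definition}[UC and HUC]
The audit moment of $(c,u,I,v)$ is
\[
\Gamma_{c,u,I,v}(f):=\E\bigl[c(X)\one\{\mu_u(f(X))\in I\}\,r_{u,v}(f(X),Y)\bigr].
\]
With $c\in\gC$ and $I\in\gI$, set
\[
\UC(f;u):=\sup_{c,I}\Bigl|\sum_{v\in V^\circ}\Gamma_{c,u,I,v}(f)\Bigr|,\qquad
\HUC(f):=\sup_{u\in\gU}\ \sup_{v\in\gV(u)}\ \sup_{c,I}|\Gamma_{c,u,I,v}(f)|.
\]
A supremum over an empty set is zero.
\end{definition}

Two results of \citet{Futami2026} are our baseline. Their Theorem~3.5 is the bound of $\lceil2\gL(f_0)/\eps^2\rceil$ population updates for reaching $\HUC\le\eps$ from $f_0$. Their Theorem~H.2 reaches the same error with probability $1-\delta$ from $\widetilde O(D\log(2N)/\eps^4+\log(1/\delta)/\eps^2)$ observations. It assumes that the empirical log loss of $f_0$ is almost surely at most $D$, and we take $D\ge1$. For an i.i.d.\ sample, that assumption is equivalent to
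\begin{equation}
-\log f_0(X)_Y\le D\quad\text{almost surely}.
\label{eq:bounded-loss}
\end{equation}

\subsection{Accumulation across Nodes and Requirements for Joint Correction}
\label{sec:limitation}

\paragraph{Accumulation on a wide tree.}
Let the root have $k$ children, each with two leaves of utilities $+1$ and $-1$. Take $\gC=\{1\}$, let $f$ be uniform on the leaves, and let $Y$ be uniform on the leaves of utility $+1$. The root has moment zero and each of its children has moment $1/k$. Thus $\HUC(f)=1/k$ while $\UC(f;u)=1$. At any tolerance $\eps\ge1/k$, HUC-Boost returns this predictor unchanged.

\paragraph{Unbounded sums on a deep tree.}
One could try to treat each signed sum $\sum_v\pm r_{u,v}$ as one more test and apply a general result for bounded tests. These sums have no bound independent of the tree. Consider a path $b_0,\ldots,b_d$ from the root to a leaf, and attach a leaf of utility $(-1)^i$ to $b_i$ for every $i<d$. Give $b_d$ the utility $(-1)^d/3$, and set all branch probabilities to $1/2$. Backward induction gives $\mu_{u,b_i}=(-1)^i/3$, so $\sum_v|r_{u,v}(p,b_d)|=2d/3$. Rescaling such tests to $[-1,1]$ multiplies any $\eps^{-2}$ bound by the square of the depth. A joint correction must therefore use the fact that the contributions are increments of one bounded sequence.

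\section{Joint Hierarchical Utility Calibration}
\label{sec:main}

We first define the summed error. We then correct it in the population and from a finite sample.

\subsection{Summed Node Errors}

\begin{definition}[Summed HUC]
For an integer $s\ge1$, let
\[
\HUC_s(f):=\sup_{u\in\gU}\ \max_{W\subseteq\gV(u),\,|W|\le s}\ \sum_{v\in W}\ \sup_{c\in\gC,\,I\in\gI}|\Gamma_{c,u,I,v}(f)|,
\]
and let $\HUC_\Sigma(f)$ be the same quantity with no restriction on $|W|$.
\end{definition}

Each node may use its own worst subgroup and interval, so our upper bounds also hold when all nodes must share them. By the triangle inequality, for every $u\in\gU$,
\[
\HUC_1(f)=\HUC(f),\qquad
\max\{\HUC(f),\UC(f;u)\}\le\HUC_\Sigma(f)\le M\,\HUC(f).
\]

The summed error also controls decisions that stop above the leaves. Let $\gS\subseteq V^\circ$ be nonempty and closed under taking ancestors, and let $u_\gS(p,y)$ be the subtree mean utility at the first node outside $\gS$ on the path to $y$. Then $u_\gS-\mu_u=\sum_{v\in\gS}r_{u,v}$ and $\mu_{u_\gS}=\mu_u$ \citep[Lemma~G.1]{Futami2026}. Hence
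\begin{equation}
\UC(f;u_\gS)\le\HUC_{|\gS|}(f)\le\HUC_\Sigma(f)
\label{eq:truncations}
\end{equation}
for all $\gS$ at once, with no factor counting nodes.

A \emph{joint candidate} is a tuple $a=(u,(c_v,I_v,\sigma_v)_{v\in W})$ with $u\in\gU$, $\varnothing\ne W\subseteq\gV(u)$, $c_v\in\gC$, $I_v\in\gI$, and $\sigma_v\in\{-1,1\}$. Its size is $|a|:=|W|$ and its moment is
\[
\Gamma_a(f):=\sum_{v\in W}\sigma_v\Gamma_{c_v,u,I_v,v}(f),
\qquad\text{so that}\qquad
\HUC_s(f)=\sup_{|a|\le s}\Gamma_a(f).
\]

\subsection{Joint HUC-Boost: Correcting All Nodes in One Round}
\label{sec:joint}

Fix a predictor $f$, a joint candidate $a$, and $\gamma>0$. At an input $x$, write $p=f(x)$ and
\[
w_v:=\sigma_vc_v(x)\one\{\mu_u(p)\in I_v\}\quad(v\in W),\qquad w_v:=0\quad(v\notin W).
\]
The \emph{joint update} $\mathsf U_{a,\gamma}f$ has, at this input, the branch probabilities
\begin{equation}
q^+_{v,j}:=q_{v,j}(p)\Bigl[1+\bigl(\alpha w_v-\beta\mu_{u,v}(p)\bigr)\Delta_{u,v,j}(p)\Bigr]
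\qquad(v\in V^\circ),
\label{eq:joint-update}
\end{equation}
where
\begin{equation}
\alpha:=\frac{\gamma(1+\gamma)}{(1+2\gamma)(1+4\gamma)},\qquad
\beta:=\frac{\gamma^2}{(1+2\gamma)(1+4\gamma)}.
\label{eq:alpha-beta}
\end{equation}
Nodes outside $\gV(u)$ keep their branch probabilities.

The term $\alpha w_v$ moves each selected node in the direction of its violation. Its second-order cost is of order $\alpha^2\sum_vr_{u,v}^2$, which can grow with the depth. The term $-\beta\mu_{u,v}$ pays for this cost, because $2\mu_{u,v}r_{u,v}+r_{u,v}^2$ is the increment of the \emph{squared} subtree mean, and these increments sum to at most one on every path.

\begin{lemma}[Pathwise gain of the joint update]
\label{lem:pathwise}
The map $f^+:=\mathsf U_{a,\gamma}f$ is a predictor, and for all $x$ and $y$,
\begin{equation}
\log\frac{f^+(x)_y}{f(x)_y}\ge\alpha\sum_{v\in W}w_v\,r_{u,v}(f(x),y)-\frac\beta2.
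\label{eq:pathwise}
\end{equation}
If $\gL(f)<\infty$ and $\Gamma_a(f)\ge\gamma$, then
\begin{equation}
\gL(f)-\gL(f^+)\ge\frac{\gamma^2}{2(1+4\gamma)},
\label{eq:joint-gain}
\end{equation}
with strict inequality when $\Gamma_a(f)>\gamma$.
\end{lemma}

\begin{algorithm}[htbp]
\caption{Joint HUC-Boost (population version)}
\label{alg:joint}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Predictor $f_0$, classes $\gC,\gU$, tolerance $\eps>0$
\State $t\gets0$
\While{some joint candidate $a$ has $\Gamma_a(f_t)>\eps$}
\State Choose one such $a$ and set $\gamma\gets\Gamma_a(f_t)$
\State $f_{t+1}\gets\mathsf U_{a,\gamma}f_t$;\quad $t\gets t+1$
\EndWhile
\State \Return $f_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Loss decrease and termination for the summed error]
\label{thm:population}
Let the tree and the classes $\gC,\gU$ be arbitrary, and assume $\gL(f_0)<\infty$. Every round of Algorithm~\ref{alg:joint} lowers the population log loss. The algorithm stops after
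\[
T\le\frac{2(1+4\eps)\,\gL(f_0)}{\eps^2}
\]
rounds, and its output satisfies $\HUC_\Sigma(f_T)\le\eps$. In particular, $\HUC(f_T)$, $\UC(f_T;u)$, and $\UC(f_T;u_\gS)$ are at most $\eps$ for every $u\in\gU$ and every ancestor-closed $\gS$.
\end{theorem}

The search for a joint candidate separates over nodes: for each utility, maximize over $(c,I)$ at each node and add the results. A round thus needs the same node-wise maxima as one full HUC audit, and it changes at most $M$ nodes. Relative to HUC-Boost at tolerance $\eps/M$, the bound on the number of audits falls by a factor of order $M^2$. The bound on the number of individual node changes falls by a factor of order $M$.

Lemma~\ref{lem:pathwise} also bounds the summed error of any predictor by its excess log loss.

\begin{corollary}[Pinsker-type inequality for summed node errors]
\label{cor:pinsker}
If $R:=\gL(f)-\inf_g\gL(g)$ is finite, then $\HUC_\Sigma(f)\le\sqrt{2R}+8R$.
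\end{corollary}

The leading constants in Eq.~\eqref{eq:joint-gain} and Corollary~\ref{cor:pinsker} are sharp even for one node. With two leaves of utilities $\pm1$, a uniform prediction, and true probabilities $(1\pm\gamma)/2$, the moment is $\gamma$ and $R=\gamma^2/2+O(\gamma^4)$. Appendix~\ref{app:joint} proves the results of this subsection.

\subsection{Staged Correction from a Finite Sample}
\label{sec:staged}

Boosting can make on the order of $D/\eps^2$ adaptive choices. A uniform bound over all of them, at accuracy $\eps$, is what produces the exponent four in the earlier sample bound. We will need only \emph{relative} accuracy in the loss decrease of a long correction.

Assume Eq.~\eqref{eq:bounded-loss} with $D\ge1$. Fix $0<\eps\le1$ and a size limit $\bar s\ge1$, and set
\begin{equation}
\kappa:=\frac{\eps^2}{40},\quad
B:=D+\log\frac1\kappa,\quad
J:=\Bigl\lceil\log_2\frac D\kappa\Bigr\rceil,\quad
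\tau:=\frac1{52J},\quad
\gamma_s:=\max\{\eps\sqrt s,\ \eps^2s\}.
\label{eq:parameters}
\end{equation}
Each joint candidate $a$ with $|a|\le\bar s$ defines a \emph{step}
\begin{equation}
f\longmapsto(1-\kappa)f^++\kappa f_0.
\label{eq:step}
\end{equation}
If $|a|\ge2$, then $f^+:=\mathsf U_{a,\gamma_{|a|}}f$. If $W=\{v\}$, then $f^+$ is the one-node logit update of \citet{Futami2026} with step size $\eps$. That is, $q^+_{v,j}\propto q_{v,j}(p)\exp(\eps w_v\Delta_{u,v,j}(p))$, and all other nodes are unchanged. The mixture with $f_0$ keeps the pointwise log loss at most $B$.

\begin{definition}[Correction programs]
A \emph{program} $\omega$ maps a predictor $f$ to a predictor $\omega f$ and has a length $|\omega|$. Programs are the finite expressions generated by the following rules.
\begin{enumerate}
\item The empty program is the identity and has length $0$.
\item The step defined by $a$ is a program of length $|a|$.
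\item The concatenation $\omega;\omega'$ applies $\omega$ and then $\omega'$, and has length $|\omega|+|\omega'|$.
\item The half-step $[\omega]$ maps $f$ to $(f+\omega f)/2$ and has length $|\omega|+2$.
\end{enumerate}
\end{definition}

Write $\widehat\gL_S$ for the empirical log loss on a batch $S$. Algorithm~\ref{alg:staged} fits one program per batch, with a penalty per unit length that rises slightly from batch to batch.

\begin{algorithm}[htbp]
\caption{Staged correction}
\label{alg:staged}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $f_0,\gC,\gU,D,\eps,\bar s$, and independent batches $S_1,\ldots,S_J$ of $m$ i.i.d.\ observations each
\State $\lambda_0\gets\kappa/2$
\For{$j=1,\ldots,J$}
\State $\nu_j\gets\lambda_{j-1}/(1-26\tau)$;\quad $\lambda_j\gets(1-13\tau)\nu_j$
\State Choose a program $\omega_j$ minimizing $\widehat\gL_{S_j}(\omega f_{j-1})+(1-6\tau)\nu_j|\omega|$
\State $f_j\gets\omega_jf_{j-1}$
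\EndFor
\State \Return $\widehat f:=f_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correction at the auditing rate]
\label{thm:sample}
Let the tree, $f_0$, and the finite classes $\gC,\gU$ be fixed independently of the sample, with $N\ge1$. Assume Eq.~\eqref{eq:bounded-loss}, let $0<\delta<1$, and suppose that
\begin{equation}
m\ge\frac{2\cdot10^6\,J^2(B+2)}{\eps^2}\,\log\frac{72JNm^2}{\delta}.
\label{eq:batch-size}
\end{equation}
With probability at least $1-\delta$, Algorithm~\ref{alg:staged} has all of the following properties.
\begin{enumerate}
\item[(i)] $\HUC_s(\widehat f)\le\max\{\eps\sqrt s,\ \eps^2s\}$ for every $s\le\bar s$. In particular, $\HUC(\widehat f)\le\eps$.
\item[(ii)] The population log loss satisfies $\gL(f_j)\le\gL(f_{j-1})-\eps^2|\omega_j|/80$ for every $j$.
\item[(iii)] The output is obtained from $f_0$ by a program of length at most $80\,\gL(f_0)/\eps^2$.
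\end{enumerate}
Condition~\eqref{eq:batch-size} can be met with total sample size
\begin{equation}
n=Jm=O\!\left(\frac{J^3(D+J)\,(J+\log(N/\delta))}{\eps^2}\right),
\qquad J=\Bigl\lceil\log_2\frac{40D}{\eps^2}\Bigr\rceil.
\label{eq:sample-size}
\end{equation}
\end{theorem}

The sample size does not depend on $\bar s$, so one may take $\bar s=M$ and obtain (i) for all $s$. For a target $\HUC_s\le\gamma\le1$, the choice $\eps=\gamma/\sqrt s$ gives $n=\widetilde O(Ds\log(2N/\delta)/\gamma^2)$. The linear dependence on $s$ does not follow from a bound on the worst node: even an $\eps^{-2}$ rate for HUC yields only $s^2/\gamma^2$ through $\HUC_s\le s\HUC$.

The proof, in Appendix~\ref{app:staged}, tracks the largest penalized loss decrease that any program can still achieve. The half-step converts the variance of a program into a further loss decrease, so this potential also bounds the sampling noise. Each batch then halves the potential, at the price of multiplying the penalty by at most $1+1/(2J)$. After $J$ batches the potential is too small for any violation to remain.

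\begin{remark}[Branch locality and the bound $D$]
With $\bar s=1$, programs contain only one-node updates and mixtures. Mixing two predictions that have the same branch probabilities at a node preserves those probabilities. The output then agrees with $f_0$ at all but $80\,\gL(f_0)/\eps^2$ nodes. If no bound $D$ is known, one can first mix $f_0$ with the uniform distribution at weight $\kappa_0\le1/2$. This gives $D=\log(K/\kappa_0)$ and adds at most $2\kappa_0$ to the log loss.
\end{remark}

The next result applies to every learner, including those that ignore the base predictor.

\begin{theorem}[Sample lower bound]
\label{thm:lower}
Suppose the tree has $s$ nodes with at least two children each, none a descendant of another. For every integer $k\ge1$, there are a finite input space, a subgroup class with $|\gC|=2^k$, and a single utility with the following property. Let $0<\gamma\le1/16$. If a possibly randomized learner uses $n$ observations and, under every distribution, returns a predictor with $\HUC_s\le\gamma$ with probability at least $3/4$, then
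\[
n\ge\frac{sk}{2048\,\gamma^2}.
\]
\end{theorem}

Appendix~\ref{app:lower} gives the proof. In this instance $N\le2^kK$, and the uniform base predictor has $D=\log K$. The upper and lower bounds therefore differ only by a power of $\log(Kk/\gamma)$. On a complete binary tree one can take $s=K/2$, so the worst-case sample complexity of $\HUC_\Sigma\le\gamma$ for one utility is $K\log|\gC|/\gamma^2$ up to such a factor.

\section{Related Work}
\label{sec:related}

The node decomposition, HUC, and the one-node update are due to \citet{Futami2026}, who build on the utility calibration of \citet{Hegazy2025}. Turning a violated moment into a loss decrease goes back at least to multicalibration boosting \citep{HebertJohnson2018}. Our joint update has the linear multiplicative form of the Prod algorithm \citep{CesaBianchi2007}. Its second term adapts the use of auxiliary functions to bound martingale transforms \citep{Burkholder1991}. Exponential bounds for transforms of bounded martingales are classical, and together with a change of measure they give inequalities of the type in Corollary~\ref{cor:pinsker}. \citet{Foster2024} use related properties of sums of advantages to analyze log-loss imitation learning without horizon factors. What Lemma~\ref{lem:pathwise} adds is an explicit node-by-node correction that attains the sharp leading constant.

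For scalar predictions, the sample complexity of calibration is now well understood. \citet{Balakrishnan2025} obtained rates $\widetilde O(\eps^{-3})$ and $\widetilde O(\eps^{-2})$ for threshold tests with deterministic and randomized predictors, respectively. \citet{NoarovRoth2026} reached $\widetilde O(\eps^{-2})$ with deterministic predictors for finite or finitely covered families of bounded tests, by rounding an online-to-batch predictor. Theirs is the closest result to the case $s=1$ of Theorem~\ref{thm:sample}, and their construction avoids exhaustive search. Our theorem concerns vector predictions and all intervals of a possibly discontinuous score. It also controls sums over nodes and guarantees that the log loss of a given predictor does not increase. Stronger calibration requirements can force exponents above two \citep{Collina2026}, and for some of them deterministic prediction costs polynomially more than randomized prediction \citep{Lu2026}. Multiclass omniprediction for all Lipschitz losses has an exponent that grows with $K$ \citep{Rivkin2026}.

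Algorithm~\ref{alg:staged} starts from an observation of \citet{Blasiok2024}: minimizing a size-penalized population loss over a class closed under boosting updates yields multicalibration. They do not treat sample complexity. Averaging two predictors to control variance is the idea behind star aggregation \citep{Audibert2007}, and our deviation lemma is a version of the offset symmetrization of \citet{Liang2015}; see \citet{Vijaykumar2021} for losses beyond the square loss. Recentering while increasing a penalty resembles recursive regularization for making gradients small \citep{AllenZhu2018,Foster2019}. To our knowledge, the contraction argument that combines these ingredients (Lemma~\ref{lem:stage}) is new.

\section{Conclusion and Limitations}
\label{sec:conclusion}

The number of boosting rounds previously known to control the worst node suffices, up to a factor $1+4\eps$, to control the sum over all nodes. In finite samples, the exponent of $1/\eps$ falls from four to two, and the dependence on the number of summed nodes falls from quartic to linear. Both orders are optimal up to logarithmic factors and are attained without increasing the population log loss.

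Theorem~\ref{thm:sample} is a statistical result. The search in Algorithm~\ref{alg:staged} can take time exponential in $B/\eps^2$, whereas empirical HUC-Boost runs in polynomial time, and we have not optimized the constants. We do not know whether the same guarantee can be reached efficiently, or whether the factor $D$ is needed. A joint round may also alter every node relevant to the selected utility, so it is less local than a one-node update. Finally, we report no experiments, and the practical value of the joint update remains to be measured.

\clearpage
\appendix

\section*{Guide to the Appendices}

\begin{center}
\begin{tabular}{@{}p{0.28\textwidth}p{0.66\textwidth}@{}}
\toprule
Appendix & Results proved\\
\midrule
\textbf{\ref{app:joint}: Joint HUC-Boost} & Lemma~\ref{lem:pathwise}, Theorem~\ref{thm:population}, and Corollary~\ref{cor:pinsker}.\\
\textbf{\ref{app:staged}: Staged correction} & Theorem~\ref{thm:sample}, through a counting lemma, a deviation lemma, and a one-stage contraction.\\
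\textbf{\ref{app:lower}: Lower bound} & Theorem~\ref{thm:lower}.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Joint HUC-Boost}
\label{app:joint}

\subsection{Proof of Lemma~\ref{lem:pathwise}}

Fix $x$ and $y$. Write $p=f(x)$, $p^+=f^+(x)$, $\mu_v=\mu_{u,v}(p)$, $r_v=r_{u,v}(p,y)$, and $b_v:=\alpha w_v-\beta\mu_v$. Equation~\eqref{eq:alpha-beta} gives
\begin{equation}
\theta:=\alpha+\beta=\frac\gamma{1+4\gamma}<\frac14,\qquad
\beta=\frac{\theta^2}{1-2\theta},\qquad |b_v|\le\theta.
\label{eq:theta}
\end{equation}

\paragraph{Step 1: the update defines a predictor.}
By Eqs.~\eqref{eq:centered} and~\eqref{eq:theta}, each factor $1+b_v\Delta_{u,v,j}(p)$ is at least $1-2\theta>0$, and $\sum_jq^+_{v,j}=1$. The path products therefore form a positive probability vector, which is measurable in $x$. Since $r_v=0$ off the path to $y$,
\[
\frac{p^+_y}{p_y}=\prod_{v\in V^\circ}(1+b_vr_v).
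\]

\paragraph{Step 2: the second-order terms telescope.}
For $|z|\le2\theta$,
\[
z-\log(1+z)=\int_0^z\frac t{1+t}\,dt\le\frac{z^2}{2(1-2\theta)}.
\]
Apply this with $z=b_vr_v$, and use $b_v^2/(1-2\theta)\le\beta$. Then
\begin{equation}
\log\frac{p^+_y}{p_y}
\ge\sum_v\Bigl(b_vr_v-\frac\beta2r_v^2\Bigr)
=\alpha\sum_vw_vr_v-\frac\beta2\sum_v\bigl(2\mu_vr_v+r_v^2\bigr).
\label{eq:before-telescoping}
\end{equation}
If the path to $y$ goes from $v$ to $v_j$, then $\mu_v+r_v=\mu_{v_j}$, so $2\mu_vr_v+r_v^2=\mu_{v_j}^2-\mu_v^2$. The last sum in Eq.~\eqref{eq:before-telescoping} thus equals $u(p,y)^2-\mu_u(p)^2\le1$. This proves Eq.~\eqref{eq:pathwise}.

\paragraph{Step 3: taking expectations.}
Averaging Eq.~\eqref{eq:pathwise} over $(X,Y)$ gives $\gL(f)-\gL(f^+)\ge\alpha\Gamma_a(f)-\beta/2$. We have $\alpha>0$ and
\[
\alpha\gamma-\frac\beta2=\frac{\gamma^2(\gamma+1/2)}{(1+2\gamma)(1+4\gamma)}=\frac{\gamma^2}{2(1+4\gamma)}.
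\]
Equation~\eqref{eq:joint-gain} and its strict version follow. \qed

\subsection{Proofs of Theorem~\ref{thm:population} and Corollary~\ref{cor:pinsker}}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
The function $\gamma\mapsto\gamma^2/(1+4\gamma)$ is increasing on $(0,\infty)$. By Lemma~\ref{lem:pathwise}, every round lowers the loss by more than $\eps^2/(2(1+4\eps))$. The loss is nonnegative, which gives the bound on $T$. At termination, every joint candidate has moment at most $\eps$, so $\HUC_\Sigma(f_T)\le\eps$. The remaining claims follow from $\HUC\le\HUC_\Sigma$ and Eq.~\eqref{eq:truncations}, since $u_{V^\circ}=u$ and $u_\varnothing$ has zero residual.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pinsker}]
Let $\gamma:=\Gamma_a(f)>0$ for some joint candidate $a$. No update lowers the loss by more than $R$, so Eq.~\eqref{eq:joint-gain} gives $\gamma^2\le2R+8R\gamma$. Hence $\gamma\le4R+\sqrt{16R^2+2R}\le8R+\sqrt{2R}$. Take the supremum over $a$.
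\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}
\label{app:staged}

Let $\gF$ be the set of predictors with $f(x)_y\ge\kappa f_0(x)_y$ for all $x$ and $y$. It is convex, and it contains $f_0$ and the output of every step. Programs therefore map $\gF$ into itself. For $f\in\gF$, define
\[
Z_{f,\omega}(x,y):=\log\frac{(\omega f)(x)_y}{f(x)_y},\qquad
G_f(\omega):=\E Z_{f,\omega}=\gL(f)-\gL(\omega f).
\]
Let $\widehat G_f(\omega)$ be the average of $Z_{f,\omega}$ over the batch under consideration. We restrict the sample space to $\{(x,y):f_0(x)_y\ge e^{-D}\}$, which has probability one. On this set both probabilities in the ratio lie in $[e^{-B},1]$, so $|Z_{f,\omega}|\le B$.

Our potential is the best penalized gain,
\begin{equation}
\Phi_\lambda(f):=\sup_\omega\bigl\{G_f(\omega)-\lambda|\omega|\bigr\}\qquad(\lambda>0).
\label{eq:potential}
\end{equation}
The empty program and the nonnegativity of the loss give $0\le\Phi_\lambda(f)\le\gL(f)$. As a supremum of affine functions, $\Phi_\lambda(f)$ is convex in $\lambda$.

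The proof has five steps. Step~1 shows that a small potential implies calibration. Steps~2 and~3 bound the sampling error of all programs, Step~4 shows that one stage halves the potential, and Step~5 combines the stages.

\paragraph{Step 1: a small potential implies calibration.}

\begin{lemma}
\label{lem:certificate}
If $f\in\gF$ and $\Phi_\lambda(f)\le\kappa$ for some $0<\lambda\le\kappa$, then $\HUC_s(f)\le\gamma_s$ for every $s\le\bar s$.
\end{lemma}

\begin{proof}
Otherwise some joint candidate $a$ of size $k\le s\le\bar s$ has $\Gamma_a(f)>\gamma_s\ge\gamma_k$. We claim that the predictor $f^+$ in its step satisfies
\begin{equation}
\gL(f)-\gL(f^+)>\frac{k\eps^2}{10}=4\kappa k.
\label{eq:step-gain}
\end{equation}
If $k\ge2$, Lemma~\ref{lem:pathwise} shows that the decrease exceeds
\[
\frac{\gamma_k^2}{2(1+4\gamma_k)}\ge\frac{\min\{\gamma_k^2,\gamma_k\}}{10}=\frac{k\eps^2}{10}.
\]
If $k=1$, let $v$ be the selected node. For $y\in\gY_v$,
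\[
\log\frac{p^+_y}{p_y}
=\eps w_vr_{u,v}(p,y)-\log\sum_jq_{v,j}(p)e^{\eps w_v\Delta_{u,v,j}(p)}
\ge\eps w_vr_{u,v}(p,y)-\frac{\eps^2}2.
\]
This is Hoeffding's lemma, since the contrasts have mean zero and lie in an interval of length two. For $y\notin\gY_v$ the log ratio and the contribution both vanish, so the final bound still holds. The decrease is thus at least $\eps\Gamma_a(f)-\eps^2/2>\eps^2/2$, which proves Eq.~\eqref{eq:step-gain}.

The mixture in Eq.~\eqref{eq:step} raises the loss by at most $-\log(1-\kappa)\le2\kappa$. The step is a program of length $k$, so $\Phi_\lambda(f)>4\kappa k-2\kappa-\kappa k\ge\kappa$. This is a contradiction.
\end{proof}

\paragraph{Step 2: counting programs on finitely many inputs.}
The following lemma extends the count in \citet[Appendix~H]{Futami2026} to joint steps and half-steps.

\begin{lemma}
\label{lem:count}
Fix $f\in\gF$, inputs $x_1,\ldots,x_{2m}$, and $t\ge1$. As $\omega$ ranges over programs of length $t$, the vector $((\omega f)(x_i))_{i\le2m}$ takes at most $(18Nm^2)^t$ values.
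\end{lemma}

\begin{proof}
Write $\omega$ as a string of $t$ symbols. Each bracket of a half-step is one symbol. A step of size $k$ consists of $k$ node symbols. A node symbol records the triple $(c_v,u,v)$, the sign $\sigma_v$, the interval $I_v$, and a flag that marks the last symbol of the step.

Evaluate the string from left to right, separately at each $x_i$. An opening bracket pushes the current prediction onto a stack. A closing bracket pops a prediction and averages it with the current one. A flagged node symbol applies the step that it completes.

An interval affects this evaluation only through the set of indices $i$ whose current score $\mu_u$ lies in it. Replace each interval by that set. Every prefix of the resulting string determines the current predictions and the stacks. Given a prefix and $u$, the $2m$ scores are fixed, and intervals cut out at most $1+m(2m+1)\le4m^2$ index sets. Each prefix therefore has at most $2+4N\cdot4m^2\le18Nm^2$ extensions by one symbol.
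\end{proof}

The lemma also shows that the minimum in Algorithm~\ref{alg:staged} is attained. A program longer than $B/((1-6\tau)\nu_j)$ is worse than the empty one, and shorter programs give finitely many objective values. Each interval may be taken empty or closed with endpoints at scores of batch points. Breaking ties by a fixed order on these finite descriptions makes the choice measurable.\footnote{Programs form countably many families, each depending measurably on finitely many interval endpoints. The suprema over programs below are therefore measurable for the completed probability measure.}

\paragraph{Step 3: a variance-sensitive deviation bound.}
Let $\psi(z):=\log\cosh(z/2)$. For $t\ge0$, the inequality $e^{2t}\ge1+2t$ is equivalent to $\tanh t\ge t/(1+t)$. Integration gives $\log\cosh t\ge t^2/(2(1+t))$. Hence
\begin{equation}
\frac{z^2}{4(B+2)}\le\psi(z)\le\frac{|z|}2\qquad(|z|\le B).
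\label{eq:psi}
\end{equation}

\begin{lemma}
\label{lem:offset}
Let $\mathcal Z$ be a class of functions with values in $[-B,B]$ that has at most $Q$ distinct restrictions to any $2m$ points. Let $\widehat\E$ denote the average over $m$ i.i.d.\ observations, and let $0<\tau\le1$. With probability at least $1-\delta'$, every $Z\in\mathcal Z$ satisfies
\[
|\widehat\E Z-\E Z|\le2\tau\,\E\psi(Z)+\frac{9(B+2)}{\tau m}\log\frac{2Q}{\delta'}.
\]
\end{lemma}

\begin{proof}
Fix $\sigma\in\{-1,1\}$ and put $F_Z:=\sigma Z-\tau\psi(Z)$. By Eq.~\eqref{eq:psi},
\begin{equation}
F_Z^2\le\tfrac94Z^2\le9(B+2)\psi(Z).
\label{eq:F-square}
\end{equation}
Define
\[
\Xi:=\sup_Z\bigl\{\sigma(\E Z-\widehat\E Z)-2\tau\E\psi(Z)\bigr\}
=\sup_Z\bigl\{\E F_Z-\widehat\E F_Z-\tau\E\psi(Z)-\tau\widehat\E\psi(Z)\bigr\}.
\]
Let $O_1,\ldots,O_m$ be the observations and $O'_1,\ldots,O'_m$ an independent copy. Write
\[
d_i(Z):=F_Z(O'_i)-F_Z(O_i),\qquad h_i(Z):=\psi(Z(O'_i))+\psi(Z(O_i)),
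\]
and set $\zeta:=\tau/(9(B+2))$. Exchanging $O_i$ and $O'_i$ changes the sign of $d_i$ and preserves $h_i$. Jensen's inequality and this symmetry give, for independent uniform signs $\xi_i$,
\[
\E e^{\zeta m\Xi}\le\E\sup_Z\exp\Bigl(\zeta\sum_{i=1}^m\{\xi_id_i(Z)-\tau h_i(Z)\}\Bigr).
\]
Condition on the $2m$ observations and bound the supremum by a sum over at most $Q$ representatives. The expectation of each term over the signs is at most
\[
\exp\Bigl(\sum_{i=1}^m\bigl\{\tfrac12\zeta^2d_i(Z)^2-\zeta\tau h_i(Z)\bigr\}\Bigr)\le1,
\]
because Eq.~\eqref{eq:F-square} gives $d_i(Z)^2/2\le9(B+2)h_i(Z)$. Thus $\E e^{\zeta m\Xi}\le Q$. By Markov's inequality, $\Xi\le\log(2Q/\delta')/(\zeta m)$ except with probability $\delta'/2$. A union bound over $\sigma$ completes the proof.
\end{proof}

Fix a stage $j$ and condition on the earlier batches. Then $f:=f_{j-1}\in\gF$ is fixed and $S_j$ is still an i.i.d.\ sample. For each $t\ge1$, apply Lemma~\ref{lem:offset} to $\{Z_{f,\omega}:|\omega|=t\}$ with $Q=(18Nm^2)^t$ and $\delta'=2^{-t}\delta/J$. We have
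\[
\log\frac{2Q}{\delta'}\le t\log\frac{72JNm^2}\delta,\qquad
\frac9{\tau^2\lambda_0}=\frac{9\cdot52^2\cdot80\,J^2}{\eps^2}\le\frac{2\cdot10^6J^2}{\eps^2}.
\]
By Eq.~\eqref{eq:batch-size} and a union bound over $t$, with probability at least $1-\delta/J$,
\begin{equation}
|\widehat G_f(\omega)-G_f(\omega)|\le2\tau\,\E\psi(Z_{f,\omega})+\tau\lambda_0|\omega|
\qquad\text{for every program }\omega.
\label{eq:good-event}
\end{equation}
For programs of length zero, both sides vanish.

\paragraph{Step 4: one stage halves the potential.}

\begin{lemma}
\label{lem:stage}
If Eq.~\eqref{eq:good-event} holds at stage $j$, then
\[
\gL(f_{j-1})-\gL(f_j)\ge\lambda_j|\omega_j|,\qquad
\Phi_{\lambda_j}(f_j)\le\tfrac12\Phi_{\lambda_{j-1}}(f_{j-1}).
\]
\end{lemma}

\begin{proof}
Write $f=f_{j-1}$, $\nu=\nu_j$, $\Phi=\Phi_\nu(f)$, $G=G_f$, and $\widehat G=\widehat G_f$. Note that $\nu\ge\lambda_0$.

We first bound the variance term by the potential. The identity $\log((1+e^z)/2)=z/2+\psi(z)$ gives
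\[
G([\omega])=\tfrac12G(\omega)+\E\psi(Z_{f,\omega}).
\]
If $|\omega|\ge1$, then $[\omega]$ has length at most $3|\omega|$, so $G([\omega])\le\Phi+3\nu|\omega|$. Substituting into Eq.~\eqref{eq:good-event},
\begin{equation}
|\widehat G(\omega)-G(\omega)|\le2\tau\Phi+7\tau\nu|\omega|-\tau G(\omega).
\label{eq:relative-error}
\end{equation}
This also holds when $|\omega|=0$, since $\Phi\ge0$.

Next we bound the gain of the fitted program. By Eq.~\eqref{eq:relative-error}, every $\omega$ satisfies
\[
\widehat G(\omega)-(1-6\tau)\nu|\omega|\ge(1+\tau)\{G(\omega)-\nu|\omega|\}-2\tau\Phi.
\]
The program $\omega_j$ maximizes the left side, and the supremum of the right side is $(1-\tau)\Phi$. Using Eq.~\eqref{eq:relative-error} in the other direction for $\omega_j$, we obtain
\[
(1-\tau)\Phi
\le\widehat G(\omega_j)-(1-6\tau)\nu|\omega_j|
\le(1-\tau)G(\omega_j)+2\tau\Phi-(1-13\tau)\nu|\omega_j|.
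\]
Since $\lambda_j=(1-13\tau)\nu$, this reads $(1-\tau)G(\omega_j)\ge(1-3\tau)\Phi+\lambda_j|\omega_j|$. The right side is nonnegative, so $G(\omega_j)\ge0$. As $3\tau\le1/2$, it follows that
\begin{equation}
G(\omega_j)-\lambda_j|\omega_j|\ge\tfrac12\Phi\ge0.
\label{eq:captured}
\end{equation}
This proves the first claim.

Finally, gains and lengths add under concatenation. For every program $\omega$,
\[
\{G(\omega_j)-\lambda_j|\omega_j|\}+\{G_{f_j}(\omega)-\lambda_j|\omega|\}
=G(\omega_j;\omega)-\lambda_j|\omega_j;\omega|\le\Phi_{\lambda_j}(f).
\]
Taking the supremum over $\omega$ and using Eq.~\eqref{eq:captured} gives $\Phi_{\lambda_j}(f_j)\le\Phi_{\lambda_j}(f)-\Phi/2$. The penalties satisfy $\lambda_j=(\lambda_{j-1}+\nu)/2$, so convexity gives $\Phi_{\lambda_j}(f)\le\Phi_{\lambda_{j-1}}(f)/2+\Phi/2$. These two inequalities prove the second claim.
\end{proof}

\paragraph{Step 5: combining the stages.}
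With probability at least $1-\delta$, Eq.~\eqref{eq:good-event} holds at all $J$ stages. Work on this event. Since $26\tau=1/(2J)\le1/2$,
\[
1\le\frac{\lambda_j}{\lambda_{j-1}}=1+\frac{13\tau}{1-26\tau}\le1+\frac1{2J},
\qquad\text{so}\qquad
\frac{\eps^2}{80}=\lambda_0\le\lambda_j\le\sqrt e\,\lambda_0\le\kappa
\quad(j\le J).
\]
Lemma~\ref{lem:stage} gives
\[
\Phi_{\lambda_J}(\widehat f)\le2^{-J}\Phi_{\lambda_0}(f_0)\le2^{-J}D\le\kappa,
\]
and Lemma~\ref{lem:certificate} then proves (i). The first claim of Lemma~\ref{lem:stage} and $\lambda_j\ge\eps^2/80$ prove (ii). Summing (ii) over $j$ gives $\sum_j|\omega_j|\le80\,\gL(f_0)/\eps^2$, which is (iii).

It remains to verify Eq.~\eqref{eq:sample-size}. Condition~\eqref{eq:batch-size} has the form $m\ge A\log(A'm^2)$, with $A=2\cdot10^6J^2(B+2)/\eps^2$ and $A'=72JN/\delta$. The inequality $\log z\le z$ at $z=m/(4A)$ gives $2A\log m\le m/2+2A\log(4A)$. Thus $m=\lceil2A\log(16A^2A')\rceil$ suffices. Because $B\le D+J$ and $\log A=O(J)$, multiplying by $J$ gives Eq.~\eqref{eq:sample-size}. \qed

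\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use Assouad's method \citep[Chapter~2]{Tsybakov2009}.

\paragraph{Step 1: the family of distributions.}
Call the given nodes $v^1,\ldots,v^s$. Choose a leaf $y_i^+$ below the first child of $v^i$ and a leaf $y_i^-$ below its second child. Let $u(p,y)=1$ if $y$ lies below the first child of some $v^i$, and let $u(p,y)=-1$ otherwise. Take $\gX=\{1,\ldots,k\}$ and $\gC=\{-1,1\}^{\gX}$, and put $b:=8\gamma\le1/2$. For $\chi\in\{-1,1\}^{k\times s}$, define a distribution by
\[
\mathbb P_\chi(X=x,\ Y=y_i^\pm):=\frac{1\pm b\chi_{x,i}}{2sk}.
\]

\paragraph{Step 2: a calibrated predictor reveals most signs.}
The subtrees of the nodes $v^i$ are disjoint, so $u$ is constant on each child subtree of $v^i$. Hence $r_{u,v^i}(p,y_i^\pm)=\pm1-\mu_{u,v^i}(p)$, and for $I=[-1,1]$,
\[
\Gamma_{c,u,I,v^i}(f)=\frac1{sk}\sum_xc(x)\{b\chi_{x,i}-\mu_{u,v^i}(f(x))\}.
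\]
Let $\widehat\chi_{x,i}$ be the sign of $\mu_{u,v^i}(f(x))$, with zero counted as positive. Let $\mathrm{err}$ be the fraction of pairs $(x,i)$ with $\widehat\chi_{x,i}\ne\chi_{x,i}$. Maximizing over $c$ at each node gives
\[
\HUC_s(f)\ge\frac1{sk}\sum_{x,i}|b\chi_{x,i}-\mu_{u,v^i}(f(x))|\ge b\cdot\mathrm{err}.
\]
For the learner's output, $\mathrm{err}\le\gamma/b=1/8$ with probability at least $3/4$. Thus $\E[\mathrm{err}]\le3/8$ under every $\mathbb P_\chi$.

\paragraph{Step 3: recovering the signs requires many observations.}
If $\chi$ and $\chi'$ differ in one coordinate, then
\[
\mathrm{KL}(\mathbb P_\chi^n\,\|\,\mathbb P_{\chi'}^n)=\frac n{sk}\,b\log\frac{1+b}{1-b}\le\frac{4nb^2}{sk}.
\]
By Pinsker's inequality, their total variation distance is at most $\eta:=\sqrt{2nb^2/(sk)}$. Draw $\chi$ uniformly. Conditional on all its other coordinates, any estimate of $\chi_{x,i}$ is wrong with probability at least $(1-\eta)/2$. Averaging over $(x,i)$ gives $3/8\ge(1-\eta)/2$, so $\eta\ge1/4$. Therefore
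\[
n\ge\frac{sk}{32b^2}=\frac{sk}{2048\,\gamma^2}.
\]
This proves the theorem. \qed

\end{document}
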